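# A short correctness proof for learning belief networks from low order independences

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Huete proposed an algorithm that learns a belief network from an ordering of the variables, the independences of order zero and one, and at most quadratically many further tests. Their main result is that it returns a perfect map whenever the model is dag-isomorphic and the ordering is compatible with it. We give a short, elementary proof of this result under the same hypotheses. The proof rests on the observation that the node being processed is a sink, and it needs neither the graphoid axioms nor any property of minimum d-separating sets. We also show, with an example on eight nodes, that the rule for removing arrows used in the original proof is false in the generality in which it was stated, although it is sound wherever the algorithm applies it.

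## 1. Introduction

A belief network describes the independences among a set of variables by means of a directed acyclic graph (dag). The graph can be recovered by testing independence statements, but tests with large conditioning sets are expensive and unreliable. This makes it attractive to settle as many arrows as possible with tests that condition on at most one variable.

De Campos and Huete [2] built a learning algorithm on this idea. It forms an initial graph from the low order tests and then prunes it, one node at a time. Their main result, stated in [2, Section 4] and supported by four propositions, is that the output is a perfect map of the model, provided that the model is dag-isomorphic, a perfect ordering is given and the tests are answered correctly.

Two of the four propositions carry the weight of their argument. The one on removing arrows is argued by repeatedly rerouting trails. The one on minimum d-separating sets combines five independence axioms with two external results. Here we replace the first by a two-case argument about a sink, and the second by a comparison with the true graph. The first replacement is also a repair, because Proposition 2 of [2] does not hold as stated. The other three propositions do hold, and we prove them in their full generality.

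Sections 1.1 and 1.2 give the notation and discuss earlier work. Section 2 describes the algorithm and states the results leading to its correctness. Section 3 presents the counterexample, and Section 4 makes some final comments. All proofs are in Appendix A.

### 1.1. Preliminaries

A *dependency model* $M=(U,I)$ consists of a finite set $U$ of variables and a truth value for each statement $I(X,Y\mid Z)$, where $X,Y,Z\subseteq U$ are disjoint. The *order* of the statement is $|Z|$.

For dags on the same nodes, $G\subseteq H$ means that every arrow of $G$ is in $H$. We write $G-e$ for $G$ without the arrow $e$, and $\mathrm{Pa}_G(x)$ for the set of parents of $x$. A *sink* is a node without children. Each node counts as one of its own ancestors. An ordering is *compatible* with a dag if every arrow points from an earlier node to a later one, and $\mathrm{Pred}(x)$ denotes the set of nodes before $x$.

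A *walk* is a sequence of nodes in which consecutive nodes are adjacent. A *trail* is a walk without repeated nodes. An interior occurrence of a node on a walk is *head to head* if the arrows on both sides point to it.

**Definition 1.1** (*d-separation* [7]). A trail is *unblocked* by $Z$ if each of its head to head nodes is an ancestor of a node of $Z$, and its other interior nodes lie outside $Z$. For disjoint $X,Y,Z$, we write $\langle X,Y\mid Z\rangle_G$ if $G$ has no such trail from $X$ to $Y$.

A dag $G$ is an *I-map* of $M$ if $\langle X,Y\mid Z\rangle_G$ always implies $I(X,Y\mid Z)$. It is a *perfect map* if the two are always equivalent. A model with a perfect map is *dag-isomorphic*, and an ordering compatible with that map is a *perfect ordering*.

We use the well-known description of d-separation by walks [5,9,11]. Its proof is included for completeness.

**Definition 1.2.** A walk is *$Z$-open* if its interior occurrences of nodes of $Z$ are exactly its head to head occurrences.

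**Lemma 1.** *For distinct nodes $u,v\notin Z$, the statement $\langle u,v\mid Z\rangle_G$ fails if and only if $G$ has a $Z$-open walk from $u$ to $v$.*

The following standard facts are then immediate.

- **(F1)** Adding arrows destroys no open walk. Hence a dag containing an I-map is an I-map.
- **(F2)** No set d-separates two adjacent nodes.
- **(F3)** A sink outside $Z$ cannot occur in the interior of a $Z$-open walk. Hence deleting a sink does not alter the d-separations among the other nodes.
- **(F4)** Every node of a $Z$-open walk is an ancestor of an endpoint or of a node of $Z$. To see this, follow the arrows along the walk for as long as possible.
- **(F5)** In a compatible ordering, $\mathrm{Pa}_G(x)$ d-separates $x$ from its other predecessors. Indeed, by (F4) an open walk from one of them contains no node after $x$. It must therefore enter $x$ from a parent, and that occurrence of the parent is not head to head.

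Finally, $I^M_{0-1}$ is the set of triples $(u,v,Z)$ with $|Z|\le 1$ for which $I(u,v\mid Z)$ holds. The set $I^G_{0-1}$ is defined in the same way from d-separation in $G$.

### 1.2. Learning from low order independences

The PC algorithm [10] deletes edges using tests of increasing order. Its correctness proof maintains the invariant that the current graph contains the true one, and we borrow this invariant.

Graphs defined by low order tests alone have been used to estimate genetic networks [13]. Wienöbst and Liśkiewicz [14] represent all the dags that agree with the independences up to a given order, without assuming an ordering, and Kocaoglu [4] characterizes the corresponding equivalence of dags. Of these works, [14] is the closest to ours. It excludes an arrow $a\to b$ when $I(u,b\mid Z)$ holds and $I(u,a\mid Z)$ fails, with $a\notin Z$, by extending an open path along the arrow. That criterion refers only to the model. The removal rule of [2] compares two graphs that may both contain false arrows, so it needs its own justification.

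The test for an arrow based on a set that d-separates its endpoints in the reduced graph also has Gaussian counterparts. These are the single-door criterion [8, Section 5.3] and a result of Drton and Perlman [3, Section 5], who remark that faithfulness would shorten their argument. Proposition 4 below is a shortcut of that kind. We know of no other proof of the correctness of the algorithm of [2], and of no earlier counterexample to its removal rule.

## 2. Correctness of the learning algorithm

From now on, $M$ is a dependency model with a perfect map $D$, and $\theta$ is an ordering compatible with $D$. The algorithm knows $\theta$ and can test statements of $M$.

### 2.1. Outline of the proof

The algorithm decides on an arrow $e=(y\to x)$ of its current graph $G$ by three rules.

- **Rule R.** If $I^G_{0-1}\subsetneq I^{G-e}_{0-1}\subseteq I^M_{0-1}$, remove $e$.
- **Rule F.** If $I^{G-e}_{0-1}\not\subseteq I^M_{0-1}$, *fix* $e$, that is, keep it permanently.
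- **Rule T.** Choose a set $S$ of minimum size that d-separates $x$ and $y$ in $G-e$. Remove $e$ if $I(x,y\mid S)$ holds, and fix it otherwise.

We show that the initial graph contains $D$, that only arrows outside $D$ are removed, and that only arrows of $D$ are fixed. Everything except the soundness of Rule R follows at once from (F1) and (F2).

### 2.2. The prior graph

Let $K$ be the dag containing $y\to x$ exactly when $y$ precedes $x$ and $I(x,y\mid Z)$ fails for every $Z$ with $|Z|\le1$. This graph is denoted by $G^\theta_{0-1}$ in [2].

**Proposition 1.** *We have $D\subseteq K$. In particular, $K$ is an I-map of $M$.*

### 2.3. Removing arrows

When can Rule R be trusted? At the moment the algorithm examines the parents of $x$, the earlier nodes already have their true parents, and the later nodes are not yet present. So $x$ is a sink, and every false arrow points to it.

Suppose that $e$ is a true arrow into $x$. A walk that uses at most one arrow into $x$ cannot use both $e$ and a false arrow, so it lies entirely in $G-e$ or entirely in $D$. This is the idea behind the next result.

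**Proposition 2.** *Let $G\supseteq D$ be a dag with a sink $x$ such that all arrows of $G$ outside $D$ point to $x$. Let $e$ be an arrow of $G$ into $x$. If $I^G_{0-1}\subsetneq I^{G-e}_{0-1}\subseteq I^M_{0-1}$, then $e\notin D$.*

### 2.4. Fixing arrows

Rule F needs no special structure. The following statement and its argument, like those of Proposition 1, are essentially the ones in [2].

**Proposition 3.** *Let $e$ be an arrow of a dag $G$. If $I^{G-e}_{0-1}\not\subseteq I^M_{0-1}$, then every I-map of $M$ contained in $G$ contains $e$.*

### 2.5. Using d-separating sets

Since the current graph contains $D$, the size of the set in Rule T affects only the cost of the test. Any d-separating set gives the right answer.

**Proposition 4.** *Let $e=(y\to x)$ be an arrow of a dag $G\supseteq D$, and suppose that $\langle x,y\mid S\rangle_{G-e}$. Then $I(x,y\mid S)$ holds if and only if $e\notin D$.*

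Proposition 4 of [2] covers arbitrary I-maps, which need not contain $D$. The algorithm never meets such graphs, but this statement too has a short proof by walks.

**Proposition 5.** *Let $e=(y\to x)$ be an arrow of any I-map $G$ of $M$, and let $S$ be minimal under inclusion subject to $\langle x,y\mid S\rangle_{G-e}$. Then $I(x,y\mid S)$ holds if and only if $G-e$ is an I-map of $M$.*

### 2.6. The algorithm

Let $U_x=\mathrm{Pred}(x)\cup\{x\}$, and let $M_x$ be the restriction of $M$ to $U_x$. The algorithm of [2, Section 2.6 and Fig. 6] is as follows.

1. Compute $I^M_{0-1}$ and $K$. Start with an empty graph $G$.
2. For each node $x$, in the ordering $\theta$, perform the following stage. The rules refer to the current graph $G$ on $U_x$ and to the model $M_x$.
   - (a) Add to $G$ the node $x$ and the arrows of $K$ into $x$.
   - (b) Try Rules R and F on each of these arrows.
   - (c) While some arrow into $x$ remains unfixed, apply Rule T to it. After a removal, try Rule F on the remaining ones.
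3. Return $G$.

An arrow removed at one stage is absent from the graph used at later stages. Section 3 shows that this is essential.

**Theorem 1.** *Let $M$ have a perfect map $D$, let $\theta$ be compatible with $D$, and suppose that all tests are answered correctly. Then the algorithm returns $D$, whatever the order in which the arrows into each node are examined and whichever d-separating sets are chosen. After Step 1 it makes at most $\binom{|U|}{2}$ independence tests.*

## 3. A counterexample to the unrestricted removal rule

Proposition 2 of [2] asserts that Rule R, applied to any I-map $G\subseteq K$, produces an I-map. This can fail already for $G=K$.

Take eight nodes in the order $t,r,s,q,p,w,y,x$. Let $D$ be the dag in Table 1, and let $M$ be its d-separation model.

**Table 1.** The true graph and the prior graph.

| Node | Parents in $D$ | Additional parents in $K$ |
|---|---|---|
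| $t,r,s,q$ | none | none |
| $p$ | $r,s,q$ | none |
| $w$ | $t,r,s$ | $p$ |
| $y$ | $r,s$ | $p,w$ |
| $x$ | $q,y$ | $p$ |

**Proposition 6.** *For this model, $K$ is as shown in Table 1. The arrow $e=(y\to x)$ satisfies $I^K_{0-1}\subsetneq I^{K-e}_{0-1}\subseteq I^M_{0-1}$, but $K-e$ is not an I-map of $M$.*

The false arrow $w\to y$ creates a false dependence along $t\to w\to y\to x$. Deleting the true arrow $y\to x$ removes this dependence. Meanwhile, the false arrows out of $p$ preserve every true dependence of order zero or one, so Rule R accepts the deletion.

The proof in [2] finds, in the reduced graph, a trail between $y$ and $x$ without head to head nodes, and takes such a trail to exist in the perfect map too. This is the step that fails. Here $K-e$ contains $y\leftarrow p\to x$, while the only such trail in $D$ is $e$ itself. The algorithm avoids the error because it has deleted $w\to y$ before it reaches $x$.

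## 4. Concluding remarks

The algorithm of de Campos and Huete is correct under its original hypotheses, and the only step that needs more than a few lines is Proposition 2. Proceeding node by node was introduced in [2] to save d-separation computations. It turns out to be what makes the removal rule sound, so an implementation should not apply that rule to the whole prior graph in a preliminary pass.

The proof uses only one property of the family of conditioning sets, namely that it is closed under taking subsets. Hence the same proof gives Theorem 1 when $K$ and Rules R and F are defined from the independences of order at most $k$, for any $k\ge0$.

## Appendix A

We restate and prove each result. Theorem 1 depends only on Lemma 1 and Propositions 1–4.

**Lemma 1.** *For distinct nodes $u,v\notin Z$, the statement $\langle u,v\mid Z\rangle_G$ fails if and only if $G$ has a $Z$-open walk from $u$ to $v$.*

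**Proof.** Take an unblocked trail. At each head to head node outside $Z$, insert a shortest directed path to $Z$ followed by its reverse. The result is a $Z$-open walk.

Conversely, a $Z$-open walk satisfies the conditions of Definition 1.1 at each interior occurrence. Take a shortest walk from $u$ to $v$ satisfying those conditions. If a node $c$ occurs twice, delete the section between the two occurrences and merge them. Only the merged occurrence needs checking, and only if it is interior.

If it is not head to head, then one of the original occurrences was not, so $c\notin Z$. If it is head to head, then the original walk, followed from the first occurrence, runs along zero or more forward arrows to a head to head occurrence. So $c$ is an ancestor of a node of $Z$. In both cases the shorter walk satisfies the conditions, a contradiction. The shortest walk is therefore an unblocked trail. $\square$

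**Proposition 1.** *We have $D\subseteq K$. In particular, $K$ is an I-map of $M$.*

**Proof.** Each arrow of $D$ agrees with $\theta$, and by (F2) its endpoints are dependent given every set. So $D\subseteq K$, and (F1) applies. $\square$

**Proposition 2.** *Let $G\supseteq D$ be a dag with a sink $x$ such that all arrows of $G$ outside $D$ point to $x$. Let $e$ be an arrow of $G$ into $x$. If $I^G_{0-1}\subsetneq I^{G-e}_{0-1}\subseteq I^M_{0-1}$, then $e\notin D$.*

**Proof.** Suppose that $e\in D$. Let $|Z|\le1$, and let $W$ be a $Z$-open walk in $G$ between distinct nodes $u,v\notin Z$. We show that $G-e$ also has such a walk, which contradicts the strict inclusion.

*Case 1: $x\notin Z$.* By (F3), $x$ can occur on $W$ only as an endpoint, so $W$ uses at most one arrow into $x$. If $W$ does not use $e$, it lies in $G-e$. If it uses $e$, it lies in $D$. Then $I(u,v\mid Z)$ fails, and the inclusion $I^{G-e}_{0-1}\subseteq I^M_{0-1}$ supplies the required walk.

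*Case 2: $x\in Z$.* If $W$ avoids $x$, it lies in $G-e$. Otherwise, its sections from $u$ to the first occurrence of $x$, and from the last occurrence of $x$ to $v$, are $(Z\setminus\{x\})$-open. By Case 1, $G-e$ has $(Z\setminus\{x\})$-open walks from $u$ to $x$ and from $x$ to $v$. Since $x$ is a sink, neither has $x$ in its interior, and they meet head to head at $x$. Their concatenation is $Z$-open. $\square$

**Proposition 3.** *Let $e$ be an arrow of a dag $G$. If $I^{G-e}_{0-1}\not\subseteq I^M_{0-1}$, then every I-map of $M$ contained in $G$ contains $e$.*

**Proof.** The graph $G-e$ is not an I-map, so by (F1) it contains no I-map. $\square$

**Proposition 4.** *Let $e=(y\to x)$ be an arrow of a dag $G\supseteq D$, and suppose that $\langle x,y\mid S\rangle_{G-e}$. Then $I(x,y\mid S)$ holds if and only if $e\notin D$.*

**Proof.** If $e\in D$, then $I(x,y\mid S)$ fails by (F2). If $e\notin D$, then $G-e\supseteq D$ is an I-map by (F1), so $I(x,y\mid S)$ holds. $\square$

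**Proposition 5.** *Let $e=(y\to x)$ be an arrow of any I-map $G$ of $M$, and let $S$ be minimal under inclusion subject to $\langle x,y\mid S\rangle_{G-e}$. Then $I(x,y\mid S)$ holds if and only if $G-e$ is an I-map of $M$.*

For this proposition alone we use, as does [2], the theorem of Verma and Pearl [12] (see also [6]). For dag-isomorphic $M$ it says that a dag $H$ with a compatible ordering is an I-map if $I(v,\mathrm{Pred}(v)\setminus \mathrm{Pa}_H(v)\mid \mathrm{Pa}_H(v))$ holds for every node $v$.

**Proof.** If $G-e$ is an I-map, then $I(x,y\mid S)$ holds by definition. Conversely, assume $I(x,y\mid S)$. Choose an ordering compatible with $G$, and put $N=\mathrm{Pred}(x)$ and $P=\mathrm{Pa}_G(x)\setminus\{y\}$.

First, $S\subseteq N$ (compare [1]). Indeed, by (F4) an $(S\cap N)$-open walk from $y$ to $x$ in $G-e$ stays in $N\cup\{x\}$, so it would be $S$-open. Thus $S\cap N$ is also d-separating, and it equals $S$ by minimality.

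Every node other than $x$ has the same parents in $G-e$ as in the I-map $G$. By (F5) and the theorem just quoted, it suffices to prove $I(x,N\setminus P\mid P)$. If this fails, take a shortest $P$-open walk $W$ in $D$ from $N\setminus P$ to $x$. Its interior avoids $N\setminus P$, so it is also $(P\cup\{y\})$-open. It must start at $y$, since (F5) for the I-map $G$ excludes every other node of $N\setminus P$.

Follow $W$ to its first node $z$ in $(P\setminus S)\cup\{x\}$. An interior node of this section that is in $P$ is in $S$, by the choice of $z$. One that is in $S$ is in $N$, and hence in $P$. So the section is $S$-open, and $I(y,z\mid S)$ fails. It follows that $z\neq x$, and that the I-map $G$ has an $S$-open walk from $y$ to $z$. By (F4) this walk stays in $N$, so it avoids $e$. Appending $z\to x$ gives an $S$-open walk from $y$ to $x$ in $G-e$, a contradiction. $\square$

**Theorem 1.** *Let $M$ have a perfect map $D$, let $\theta$ be compatible with $D$, and suppose that all tests are answered correctly. Then the algorithm returns $D$, whatever the order in which the arrows into each node are examined and whichever d-separating sets are chosen. After Step 1 it makes at most $\binom{|U|}{2}$ independence tests.*

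**Proof.** Let $D_x$ be the subgraph of $D$ induced by $U_x$. It arises from $D$ by repeatedly deleting a sink, so by (F3) it is a perfect map of $M_x$. We prove by induction along $\theta$ that the stage of $x$ ends with $G=D_x$.

By Proposition 1 and the induction hypothesis (vacuous for the first node), the following holds after Step 2(a):

$$D_x\subseteq G,\quad x\text{ is a sink of }G,\quad\text{and all arrows of }G\text{ outside }D_x\text{ point to }x. \tag{$*$}$$

While $(*)$ holds, Propositions 2–4 apply to $M_x$ and $D_x$. By Propositions 2 and 4, a removed arrow is not in $D_x$, so $(*)$ is preserved. By Propositions 3 and 4, a fixed arrow is in $D_x$.

The set required by Rule T exists by (F5), and the rule always removes or fixes its arrow. So the stage ends with every surviving arrow into $x$ fixed, and then $G=D_x$. For the last node this says that $G=D$. Only Rule T makes new tests, and it makes at most one for each arrow of $K$. $\square$

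**Proposition 6.** *For the model of Section 3, $K$ is as shown in Table 1. The arrow $e=(y\to x)$ satisfies $I^K_{0-1}\subsetneq I^{K-e}_{0-1}\subseteq I^M_{0-1}$, but $K-e$ is not an I-map of $M$.*

**Proof.** (i) *The graph $K$.* There are 18 pairs of nodes that are not adjacent in $D$.

- Eleven have no common ancestor, so they are marginally independent. These are the six pairs within $\{t,r,s,q\}$, together with $tp$, $ty$, $tx$, $qw$ and $qy$.
- The pairs $rx$, $sx$ and $wx$ are d-separated by $\{y\}$. A $\{y\}$-open walk from $x$ to $r$, $s$ or $w$ would have to begin with $x\leftarrow q$. It would then reach one of the sinks $p,x$, where it must stop by (F3).
- Each of $pw$, $py$, $wy$ and $px$ is joined by two trails with disjoint interiors and no head to head nodes, so no set of size at most one d-separates it. For the first three pairs, use the common parents $r$ and $s$. For the last, use $p\leftarrow q\to x$ and $p\leftarrow r\to y\to x$.

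(ii) *The strict inclusion.* The inclusion follows from (F1). It is strict because $K$ contains $t\to w\to y\to x$, whereas $t$ and $x$ have no common ancestor in $K-e$.

(iii) *The inclusion $I^{K-e}_{0-1}\subseteq I^M_{0-1}$.* Let $|Z|\le1$, and let $W$ be a shortest $Z$-open walk in $D$ between two given distinct nodes outside $Z$. We convert it into a $Z$-open walk in $K-e$.

The sink $x$ occurs at most once on $W$. Otherwise $x\in Z$ by (F3), all its occurrences are head to head, and the section between two of them could be deleted. The neighbours of $y$ in $D$ are $r$, $s$ and $x$. Hence each use of $e$, read towards $x$, lies in a section of one of the two forms below. Replace each such section as indicated.

| Section of $W$ | Replacement if $Z\ne\{p\}$ | Replacement if $Z=\{p\}$ |
|---|---|---|
| $c\to y\to x$, with $c\in\{r,s\}$ | $c\to p\to x$ | $c\to p\leftarrow q\to x$ |
| $y\to x$, with this occurrence of $y$ an endpoint | $y\leftarrow p\to x$ | $y\leftarrow r\to p\leftarrow q\to x$ |

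Each replacement is $Z$-open and lies in $K-e$. It keeps the direction of the arrow at $x$ and, in the first row, at $c$. The whole walk therefore remains $Z$-open.

(iv) *The graph $K-e$ is not an I-map.* By (F5), $\{p,q\}$ d-separates $x$ and $y$ in $K-e$. By (F2), $I(x,y\mid\{p,q\})$ fails. $\square$
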